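# The Differentiability of Best Linear $L_p$ Approximations with Respect to $p$ for $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

The parameters of a best linear $L_p$ approximation on an arbitrary measure space are shown to be differentiable with respect to $p$ at every $p\in(1,\infty)$, provided that the functions involved lie in $L_s$ for all $s$ near $p$. The Hessian may be singular or infinite, and the derivative is identified in every case. The derivative is continuous on the range $p\ge2$, and for all $p>1$ on a finite point set. Even for continuous functions on an interval, however, it may be continuous on no subinterval of $(1,2)$. For $p\le2$, but not for $p>2$, differentiability extends to every infinite-dimensional subspace which is the range of a projection bounded in $L_s$ for $s$ near $p$.

---

The Pólya algorithm reaches a Chebyshev approximation by following best $L_p$ approximations as $p$ increases, so it matters how smooth this path is. Fletcher, Grant and Hebden [6] obtained differentiability for $p\ge2$ by inverting the Hessian of the problem. Powell observed, in a note appended to [6], that the Hessian can be singular on a discrete set. It can also be singular on a continuum, as when $p>2$ and a single basis function has support disjoint from that of the function approximated. For $p<2$ it can be infinite. Other work on the dependence on $p$ includes [5] and, for the discrete problem as $p\to\infty$, convergence [2], the rate $1/p$ [4], and a full asymptotic expansion [12]. For approximation by constants, continuous differentiability for $p>1$ is stated in [9, Proposition 2.2]; the argument takes the Hessian to be finite, and Note 1 below shows that some restriction is needed. For the $p$-Laplace equation, continuity in $p$ is treated in [11] and rates of convergence in [10]. The purpose here is to prove differentiability for all $1<p<\infty$ with no condition on the Hessian, and to determine how regular the derivative must be.

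Let $(B,\mu)$ be any measure space; integrals are over $B$ with respect to $\mu$ unless otherwise indicated. Functions take values in $R^d$ with the Euclidean length, so that complex approximation is included, and are identified when equal almost everywhere. Let $1<\alpha<\beta<\infty$. A function $f\in L_\alpha\cap L_\beta$ is to be approximated from the space $V$ of combinations

$$l(\mathbf a,x)=\sum_{i=1}^n a_i\phi_i(x) \tag{1}$$

of linearly independent functions $\phi_i\in L_\alpha\cap L_\beta$. Throughout, $\alpha<p<\beta$ and $p'=p/(p-1)$. For bounded functions and a finite measure, $\alpha$ and $\beta$ are arbitrary, so every $p\in(1,\infty)$ is covered.

The best $L_p$ approximation is denoted by $l_p$, its parameters by $\mathbf a_p$, and its error by $r_p=f-l_p$. A prime on these denotes the derivative in $p$. With $\psi_p(z)=|z|^{p-2}z$ and $\psi_p(0)=0$, the best approximation is characterized by

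$$\int\psi_p(r_p)\cdot u=0\qquad(u\in V). \tag{2}$$

For $z\ne0$ the Jacobian matrix of $\psi_p$ is

$$H_p(z)=|z|^{p-2}\Big(I+(p-2)\frac{zz^T}{|z|^2}\Big). \tag{3}$$

Its eigenvalues lie between $|z|^{p-2}$ and $(p-1)|z|^{p-2}$, and $H_p(z)z=(p-1)\psi_p(z)$. By convention $H_2(0)=I$, $H_p(0)=0$ for $p\ne2$, and $\psi_p(z)\log|z|=0$ at $z=0$. Let $Z_p$ be the set where $r_p=0$. Put $U_p=V$ if $p\ge2$, and

$$U_p=\Big\{u\in V:\ u=0\text{ on }Z_p,\ \int_{B\setminus Z_p}|r_p|^{p-2}|u|^2<\infty\Big\}\qquad\text{if }p<2. \tag{4}$$

The derivative will be found among the solutions of the linear problem

$$v\in U_p,\qquad \int H_p(r_p)v\cdot u=\int\psi_p(r_p)\cdot u\,\log|r_p|\quad\text{for all }u\in U_p. \tag{5}$$

When $d=1$, $p\ge2$ and the Hessian is nonsingular, (5) is the formula of [6].

When $B$ is finite and $d=1$, a nonzero $u\in V$ is called *elementary* if its support is minimal among those of the nonzero members of $V$. Up to scalar multiples there are finitely many such $u$. Let $\kappa$ be the largest ratio $|u(x_1)/u(x_2)|$ with $u$ elementary and $u(x_2)\neq0$. This number, known in linear programming as the circuit imbalance, depends only on $V$.

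The main result is as follows.

**THEOREM 1.** (i) *The vector $\mathbf a_p$ is differentiable at every $p\in(\alpha,\beta)$, and its derivative is bounded on compact subintervals. If $p\le2$, then (5) has exactly one solution, and this is $l_p'$. If $p>2$, then (5) is solvable, and $l_p'$ is its unique solution of least $L_p$ norm.*

(ii) *The restriction of $\mathbf a_p'$ to the range $p\ge2$ is continuous. At each $p>2$,*

$$|\mathbf a_q'-\mathbf a_p'|=O(|q-p|^\gamma)\quad\text{as }q\to p, \tag{6}$$

*where $\gamma=\min(1,p-2)$.*

(iii) *Let $B$ consist of $m$ points with counting measure. Then $\mathbf a_p'$ is continuous on $(1,\infty)$, and at each $p<2$ the estimate (6) holds with $\gamma=\min(1,p'-2)$. If also $d=1$, then*

$$\|l_p'\|_\infty\le\frac{mn\kappa^2}{e\,(p-1)^2}\,\|r_p\|_\infty\qquad(1<p<\infty). \tag{7}$$

In particular the discrete case left unproved in [6] is settled. If $E$ is the least Chebyshev error, then $\|r_q\|_\infty\le m^{1/q}E$, and integration of (7) gives

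$$\Big\|l_p-\lim_{q\to\infty}l_q\Big\|_\infty\le \frac{m^{1+1/p}\,n\kappa^2}{e\,(p-1)}\,E .$$

This is the rate of [4], with an explicit coefficient of $E$ that does not depend on $f$.

Much of the argument does not need finite dimension. Let $P$ be a linear projection on $L_\alpha+L_\beta$ which is bounded on $L_\alpha$ and on $L_\beta$, and hence on the intermediate spaces. Let $l_p$ now be the best $L_p$ approximation to $f\in L_\alpha\cap L_\beta$ from $V_p=\{u\in L_p:Pu=u\}$, and read $V_p$ for $V$ in (2) and in the definition of $U_p$. This includes the previous problem: choose integrable simple functions $\chi_j$ with $\int\phi_i\cdot\chi_j=\delta_{ij}$, and put $Pw=\sum_j\phi_j\int w\cdot\chi_j$.

**THEOREM 2.** *Let $P$ be such a projection, and let $q\to p\in(\alpha,\beta)$. If $p\le2$, then $(l_q-l_p)/(q-p)$ converges in $L_p$ to the unique solution of (5). If $p>2$, then $|r_p|^{(p-2)/2}(l_q-l_p)/(q-p)$ converges in $L_2$, and*

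$$\|l_q-l_p\|_p=o(|q-p|^{2/p}). \tag{8}$$

For example, let $B$ be a bounded smooth domain in $R^d$. For $1<s<\infty$ and $w\in L_s$, the equation $\Delta\varphi=\operatorname{div}w$ has a unique solution in $W_0^{1,s}$, and $\|\nabla\varphi\|_s\le C_s\|w\|_s$ (see [14]). Take $Pw=\nabla\varphi$ and $f=\nabla f_0$ with $f_0\in W^{1,\beta}$. Then $r_p$ is the gradient of the $p$-harmonic function with boundary values $f_0$. By Theorem 2, this function is differentiable with respect to $p$ in the $W^{1,p}$ norm whenever $1<p\le2$ and $p<\beta$, whatever its critical points may be.

Three lemmas, all in the setting of Theorem 2, are needed for the proofs. The first is an estimate of a kind known for the $p$-harmonic equation from Iwaniec and Sbordone [8] (see also [3]); a direct proof is given to secure the uniformity required. The second is the standard form for $\psi_p$ of the integral mean value device used in [6]. The third passes to the limit in a weighted space. Related linearizations, with $p$ fixed and the data varying, occur in Holmes and Kripke [7] and in Casas and Fernández [1].

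**LEMMA 1.** *For each $p$ there are $C$ and $\delta>0$, with $[p-\delta,p+\delta]\subset(\alpha,\beta)$, such that $\|r_q\|_s\le C$ for all $q,s\in[p-\delta,p+\delta]$.*

*Proof.* Let $q$ range over a compact neighborhood of $p$ in $(\alpha,\beta)$; all constants are uniform there. Write $T$ for the complementary projection $w\mapsto w-Pw$, and $g=Tf=Tr_q$. For integers $j,k$ put

$$E_k=\{2^k\le|r_q|<2^{k+1}\},\qquad m_k=\int_{E_k}|r_q|^q,\qquad T_{jk}=\int_{E_j}\psi_q(r_q)\cdot T(r_q1_{E_k}).$$

Since $\mu(E_k)\le2^{-kq}m_k$, Hölder's inequality gives, for $s=\alpha$ or $\beta$,

$$|T_{jk}|\le C\,2^{(k-j)(1-q/s)}m_j^{1-1/s}m_k^{1/s}.$$

Taking $s=\alpha$ when $k\ge j$ and $s=\beta$ otherwise shows that, for some $\eta>0$,

$$|T_{jk}|\le C\,2^{-\eta|j-k|}(m_j+m_k). \tag{9}$$

Also $\sum_jT_{jk}=m_k$ by (2), and $\sum_kT_{jk}=\int_{E_j}\psi_q(r_q)\cdot g$.

Let $\omega_k=\min(2^{\sigma k},K)$, where $K>0$ and $\sigma$ is small and of either sign. Then $X=\sum_k\omega_km_k$ is finite, and by absolute convergence

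$$X=\sum_j\omega_j\int_{E_j}\psi_q(r_q)\cdot g+\sum_{j,k}(\omega_k-\omega_j)T_{jk}. \tag{10}$$

Now $|\omega_k-\omega_j|\le(2^{|\sigma||j-k|}-1)\min(\omega_j,\omega_k)$. By (9), the last sum is at most

$$2CX\sum_{i=-\infty}^{\infty}(2^{|\sigma||i|}-1)2^{-\eta|i|},$$

which is at most $X/4$ when $|\sigma|\le\sigma_0$ and $\sigma_0>0$ is small enough. Reduce $\sigma_0$ so that also $q\pm\sigma_0\in(\alpha,\beta)$.

In the first sum of (10), the points where $|g|\le|r_q|/4$ contribute at most $X/4$. At the other points of $E_j$,

$$\omega_j|r_q|^{q-1}|g|\le C|r_q|^{q-1+\sigma}|g|\le C|g|^{q+\sigma}.$$

Hence $X\le C\int|g|^{q+\sigma}$. Letting $K\to\infty$ gives $\int|r_q|^{q+\sigma}\le C\int|g|^{q+\sigma}$. Since $g\in L_\alpha\cap L_\beta$, any sufficiently small $\delta\le\sigma_0/2$ will serve.

**LEMMA 2.** *For $z_0,z_1\in R^d$, not both zero, the symmetric matrix $A(z_0,z_1)=\int_0^1H_p(z_0+\theta(z_1-z_0))\,d\theta$ satisfies*

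$$\psi_p(z_0)-\psi_p(z_1)=A(z_0,z_1)(z_0-z_1).$$

*Its eigenvalues lie between $c(|z_0|+|z_1|)^{p-2}$ and $C(|z_0|+|z_1|)^{p-2}$, where $c,C>0$ depend only on $p$. It tends to $H_p(z_0)$ as $z_1\to z_0\ne0$.*

*Proof.* By symmetry and homogeneity suppose $|z_1|\le|z_0|=1$, and put $\rho(\theta)=|z_0+\theta(z_1-z_0)|$. Then $\rho\le1$ on $[0,1]$, and $\rho\ge\frac12$ on $[0,\frac14]$. Moreover, $\rho\ge\frac12$ throughout if $|z_1-z_0|\le\frac12$, and otherwise $\rho\ge|\theta-\theta_0|/2$ for some real $\theta_0$. As $p-2>-1$, the integral $\int_0^1\rho^{p-2}d\theta$ is bounded above and below by positive constants, which gives the eigenvalue bounds. The identity follows by integrating along the segment, since $\psi_p$ is continuous and the segment meets the origin at most once. The last assertion follows from the continuity of $H_p$ away from the origin.

For the third lemma fix $p$, and write $r=r_p$, $Z=Z_p$ and $H=H_p(r)$. Fix $\epsilon$ with $0<2\epsilon<\delta$, and with $\epsilon<p-2$ if $p>2$. For $q=p+t$, where $t\neq0$ is small, put

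$$R=|r|+|r_q|,\quad A_t=A(r,r_q),\quad v_t=\frac{l_q-l_p}{t}=\frac{r-r_q}{t},\quad b_t=\frac{\psi_q(r_q)-\psi_p(r_q)}{t}. \tag{11}$$

If $p=2$, take $A_t=H=I$ everywhere. If $p\ne2$, all powers of $A_t$ are taken to be zero where $R=0$, and all powers of $H$ to be zero on $Z$. Let $Y$ be the closure of $H^{1/2}U_p$ in $L_2$, and let $y$ be the orthogonal projection onto $Y$ of

$$h=H^{-1/2}\psi_p(r)\log|r|,$$

which belongs to $L_2$ by Lemma 1. Then (5) says precisely that $v\in U_p$ and $H^{1/2}v=y$.

**LEMMA 3.** *For small $t$, $v_t\in V_p$ and*

$$\int A_tv_t\cdot u=\int b_t\cdot u\qquad(u\in V_p). \tag{12}$$

*Every sequence $t\to0$ has a subsequence along which*

$$r_q\to r\ \text{a.e.},\qquad R\le G\ \text{ for a fixed }G\in L_{p-2\epsilon}\cap L_{p+2\epsilon}. \tag{13}$$

*Finally, $y_t=A_t^{1/2}v_t$ converges to $y$ in $L_2$ as $t\to0$.*

*Proof.* By Lemma 1, $l_q\in V_p$ and $\psi_q(r_q)\in L_{p'}$ for small $t$. The relation $\int\psi_q(r_q)\cdot Pw=0$ therefore extends from $w\in L_p\cap L_q$ to all $w\in L_p$. Subtracting it from (2) and using Lemma 2 gives (12).

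For $|t|\le\epsilon/2$ and $\rho>0$ one has $|\rho^t-1|\le C|t|(\rho^\epsilon+\rho^{-\epsilon})$. Hence $|b_t|\le C(R^{p-1+\epsilon}+R^{p-1-\epsilon})$, and $h_t=A_t^{-1/2}b_t$ satisfies

$$|h_t|\le C(R^{p/2+\epsilon}+R^{p/2-\epsilon}). \tag{14}$$

Taking $u=v_t$ in (12), where both integrals are finite, gives

$$\|y_t\|_2^2=\int h_t\cdot y_t. \tag{15}$$

Thus $\|y_t\|_2\le\|h_t\|_2\le C$ by Lemma 1. If $p\ge2$, then $|r-r_q|^p\le Ct^2|y_t|^2$. If $p<2$, then $\|v_t\|_p\le C\|R\|_p^{1-p/2}\|y_t\|_2$ by Hölder's inequality. In either case $r_q\to r$ in $L_p$. By Lemma 1 and Hölder's inequality, the convergence also holds in $L_{p\pm2\epsilon}$. A subsequence for which these norms of $r_q-r$ are summable satisfies (13).

It suffices to prove the last assertion along such a subsequence, on which it may also be supposed that $y_t$ has a weak limit $\bar y$ in $L_2$. Now $h_t\to h$ almost everywhere, by Lemma 2 off $Z$ and by (14) on $Z$. By dominated convergence $h_t\to h$ in $L_2$. If $p=2$, then (12) says that $y_t$ is the projection of $h_t$ onto $Y$, and the assertion follows. Suppose then that $p\ne2$.

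For $u\in U_p$, $A_t^{1/2}u\to H^{1/2}u$ in $L_2$ by dominated convergence. A majorant is $CG^{(p-2)/2}|u|$ if $p>2$, and $C|r|^{(p-2)/2}|u|$, taken as zero on $Z$, if $p<2$. Passing to the limit in (12) shows that $\bar y-h$ is orthogonal to $Y$.

It will next be shown that $\bar y1_{B\setminus Z}\in Y$. If $p<2$, then $|A_t^{-1/2}|\le CR^{1-p/2}$, so that

$$A_t^{-1/2}\to H^{-1/2}\quad\text{in }L_{2p/(2-p)}. \tag{16}$$

Hence $v_t=A_t^{-1/2}y_t$ tends weakly in $L_p$ to $H^{-1/2}\bar y$. This limit lies in the closed subspace $V_p$, and so in $U_p$ by (4). Its image under $H^{1/2}$ is $\bar y1_{B\setminus Z}$. If $p>2$, then

$$H^{1/2}A_t^{-1/2}\ \text{is uniformly bounded and tends a.e. to }1_{B\setminus Z}\,I. \tag{17}$$

Hence the members $H^{1/2}v_t=H^{1/2}A_t^{-1/2}y_t$ of $Y$ tend weakly to $\bar y1_{B\setminus Z}$, which again lies in $Y$.

Since $h$ and all members of $Y$ vanish on $Z$, it follows that $\bar y1_{B\setminus Z}=y$. By (15),

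$$\|y_t\|_2^2\to\int h\cdot\bar y=\int h\cdot y=\|y\|_2^2.$$

Also $\int y_t\cdot y\to\|y\|_2^2$, and therefore $\|y_t-y\|_2\to0$.

## Proof of Theorem 2

The limits below do not depend on the subsequence, so (13) may be assumed. If $p\le2$, then Lemma 3, together with (16) when $p<2$, gives $v_t\to v=H^{-1/2}y$ in $L_p$. This $v$ lies in $U_p$ and satisfies $H^{1/2}v=y$, so it solves (5). It is the only solution because $H^{1/2}$ is injective on $U_p$.

If $p>2$, then Lemma 3 and (17) give

$$H^{1/2}v_t\to y\quad\text{in }L_2. \tag{18}$$

The matrix $|r|^{(p-2)/2}H^{-1/2}$ is bounded, so $|r|^{(p-2)/2}v_t$ converges in $L_2$. Furthermore,

$$t^{-2}\|l_q-l_p\|_p^p\le C\int_{R>0}\Big(\frac{|r-r_q|}{R}\Big)^{p-2}|y_t|^2 .$$

The ratio is at most 1 and tends to zero off $Z$. Since $|y_t|^2\to|y|^2$ in $L_1$ and $y=0$ on $Z$, the integral tends to zero. This is (8). Q.E.D.

## Proof of the Main Theorem

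Put $F=|f|+\sum_i|\phi_i|$. In the span of $f,\phi_1,\dots,\phi_n$, bounded families are dominated by a multiple of $F$, and convergence in norm implies convergence almost everywhere. The same is true of the restrictions of these functions to a fixed measurable set. In particular $\|u\|_q$ is continuous in $(u,q)\in V\times(\alpha,\beta)$, and these norms on $V$ are uniformly equivalent for $q$ near $p$.

(i) For $p\le2$, Theorem 2 gives the derivative. Taking $u=v=l_p'$ in (5) and applying Hölder's inequality gives

$$\|l_p'\|_p\le\frac{\|r_p\|_p^{1-p/2}}{p-1}\Big(\int|r_p|^p\log^2|r_p|\Big)^{1/2},$$

which is locally bounded by Lemma 1. For $p\ge2$, local boundedness will follow from (ii).

Let $p>2$, and let $N$ consist of the members of $V$ which vanish off $Z$. Since $V$ has finite dimension, $Y=H^{1/2}V$. Thus (5) is solvable, and its solutions form a coset $v^0+N$. By (18), $v_t\in v^0+o_t+N$ for some $o_t\to0$ in $V$.

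For $u\in N$, the competing error $r_q-tu$ equals $r_q$ off $Z$ and $-t(v_t+u)$ on $Z$. The optimality of $r_q$ therefore gives $\|v_t\|_q\le\|v_t+u\|_q$. Equivalently,

$$\|v_t\|_q\le\|v^0+o_t+u\|_q\qquad(u\in N).$$

So $v_t$ is bounded, and each of its limit points is an element of $v^0+N$ of least $L_p$ norm. By strict convexity there is only one such element, and $v_t$ converges to it. This proves differentiability. The least norm property also gives, for every $p>2$,

$$\int\psi_p(l_p')\cdot u=0\quad\text{whenever }u\in V\text{ vanishes off }Z_p. \tag{19}$$

(ii) Let $p\ge2$ and $q=p+t>2$. The derivative at $q$ will be compared with the difference quotient, by showing that

$$\|l_q'-v_t\|_p=O(|t|^\gamma)\ \text{ if }p>2,\qquad \|l_q'-v_t\|_p\to0\ \text{ if }p=2. \tag{20}$$

It is enough to show that any sequence $t=t_k\to0$ with $D_k=\|l_q'-v_t\|_p>0$ has a subsequence satisfying (20). It may be supposed that

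$$u_k=(l_q'-v_t)/D_k\to u\in V,\qquad\|u\|_p=1.$$

The equations will be tested with this fixed $u$, so that only the set $S=\{u\ne0\}$ is involved.

Let $W$ be the span of the restrictions of $f,\phi_1,\dots,\phi_n$ to $S$. If $\xi_k\to\xi\ne0$ in $W$, then

$$\liminf_k\int_SH_q(\xi_k)u_k\cdot u\ \ge\int_{S\cap\{\xi\ne0\}}|\xi|^{p-2}|u|^2>0. \tag{21}$$

Indeed, replacing $u_k$ by $u$ changes the integral by at most $C\|u_k-u\|_p\int F^q$, and Fatou's lemma then applies. There are now two cases.

*Case 1: $r$ is not zero almost everywhere on $S$.* By (12), and by (5) at the exponent $q$,

$$D_k\int H_q(r_q)u_k\cdot u=\int\big(\psi_q(r_q)\log|r_q|-b_t\big)\cdot u+\int\big(A_t-H_q(r_q)\big)v_t\cdot u. \tag{22}$$

By (21), the coefficient of $D_k$ is bounded below by a positive number for large $k$. By Taylor's theorem in the exponent, the first integrand on the right is bounded by $C|t|(F^{p-\epsilon}+F^{p+\epsilon})$, so its integral is $O(|t|)$.

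If $p>2$, then

$$\begin{aligned}|H_p(z_0)-H_p(z_1)|&\le C|z_0-z_1|^\gamma(|z_0|+|z_1|)^{p-2-\gamma},\\ |H_q(z)-H_p(z)|&\le C|t|\,(|z|^{p-2-\epsilon}+|z|^{p-2+\epsilon}).\end{aligned} \tag{23}$$

The first inequality holds because $H_p$ is homogeneous of degree $p-2$ and smooth away from the origin. The second follows by differentiating (3) in $p$. Since $|v_t|\le CF$ and $|r-r_q|\le C|t|F$, it follows that

$$|A_t-H_q(r_q)|\le C|t|^\gamma(F^{p-2-\epsilon}+F^{p-2+\epsilon}).$$

The last integral in (22) is therefore $O(|t|^\gamma)$.

If $p=2$, then $A_t=I$ and $t>0$, and $(I-H_q(r_q))v_t\to0$ almost everywhere. Where $r\ne0$ this is clear. Where $r=0$ and $l_2'\ne0$, it holds because $|r_q|^t=|tv_t|^t\to1$. Where $r=l_2'=0$, it holds because $H_q(r_q)$ remains bounded and $v_t\to0$. The last integrand in (22) is dominated by $C(F^2+F^{2+\epsilon})$, so its integral tends to zero. Thus (20) holds in Case 1.

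*Case 2: $r=0$ almost everywhere on $S$.* Here $r_q=-tv_t$ on $S$, so $\lambda_k=\|r_q1_S\|_p=O(|t|)$.

If $\lambda_k=0$, then $u$ vanishes off $Z_q$, and $l_q'=D_ku_k$ on $S$. Equation (19) at $q$ then gives $\int\psi_q(u_k)\cdot u=0$. But this integral tends to $\|u\|_p^p=1$, so $\lambda_k>0$ for large $k$. Along a subsequence, therefore, $\xi_k=r_q|_S/\lambda_k\to\xi\ne0$ in $W$.

On $S$ one has $H_q(r_q)v_t=-(q-1)\psi_q(r_q)/t$, so $\int H_q(r_q)v_t\cdot u=0$ by (2). Equations (5) and (2) at $q$ now give

$$D_k\int_S H_q(r_q)u_k\cdot u=\int_S\psi_q(r_q)\cdot u\,\log(|r_q|/\lambda_k).$$

After division by $\lambda_k^{q-2}$ this reads

$$D_k\int_SH_q(\xi_k)u_k\cdot u=\lambda_k\int_S\psi_q(\xi_k)\cdot u\,\log|\xi_k|.$$

The integral on the right is bounded, so (21) gives $D_k=O(\lambda_k)=O(|t|)$. This completes the proof of (20).

Since $v_t\to l_p'$, (20) gives the asserted continuity. If $p>2$, then for $t\ne0$

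$$\frac{dv_t}{dt}=\frac{l_q'-v_t}{t}=O(|t|^{\gamma-1}).$$

Integration gives $v_t-l_p'=O(|t|^\gamma)$, which with (20) proves (6).

(iii) If $f\in V$ there is nothing to prove. Otherwise, let $\zeta_s$ be the element of least $L_s$ norm in the affine space

$$\Big\{\zeta:\ \sum_B\zeta\cdot f=1,\quad\sum_B\zeta\cdot u=0\ \text{ for all }u\in V\Big\}.$$

Either this space is a single point, or $\zeta_s$ is the error of a best approximation problem of the form (1). So (i) and (ii) apply to $\zeta_s$. Every $\zeta$ in the space satisfies $\sum\zeta\cdot r_p=1$. By (2) and the case of equality in Hölder's inequality, $\zeta_{p'}=\psi_p(r_p)/\|r_p\|_p^p$. Equivalently,

$$r_p=\frac{\psi_s(\zeta_s)}{\sum_B\psi_s(\zeta_s)\cdot\zeta_s},\qquad s=p'. \tag{24}$$

For $s>2$, both $\psi_s(z)$ and $\psi_s(z)\log|z|$ are continuously differentiable in $(z,s)$, and

$$\frac d{ds}\psi_s(\zeta_s)=H_s(\zeta_s)\zeta_s'+\psi_s(\zeta_s)\log|\zeta_s|. \tag{25}$$

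By (ii) and (23), the right side differs from its value at any $s_0>2$ by $O(|s-s_0|^{\min(1,s_0-2)})$. With (24), this proves the stated form of (6) at each $p<2$.

As $s\downarrow2$, $H_s(\zeta_s)\zeta_s'\to\zeta_2'$ at each point of $B$. For $|\zeta_s|^{s-2}\to1$ unless $\zeta_2=\zeta_2'=0$ at that point, and in that event $H_s(\zeta_s)$ is bounded and $\zeta_s'\to0$. Hence, by (24) and (25), $r_p'$ has a limit as $p\uparrow2$. By the mean value theorem this limit is $r_2'$. Together with (ii), this proves continuity on $(1,\infty)$.

It remains to prove (7). Let $d=1$ and $v=l_p'\ne0$. By Rockafellar [13, Theorem 1], any nonzero $v\in V$ is a sum of at most $n$ elementary vectors $u$, each satisfying $u(x)v(x)>0$ wherever $u(x)\ne0$. Take one of these summands. Then $|u|\le|v|$ pointwise, so $u\in U_p$.

Let $\lambda=|r_p(x_0)|$ be the maximum of $|r_p|$ on the support of $u$. It cannot be zero. For $p<2$ this is because $u$ vanishes on $Z_p$. For $p\ge2$, $\lambda=0$ would give $\sum\psi_p(v)u=0$, by (5) if $p=2$ and by (19) if $p>2$, whereas this sum is positive.

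All terms on the left of (5) are nonnegative. Retaining only the term at $x_0$, and using (2) on the right, gives

$$(p-1)\lambda^{p-2}u(x_0)^2\le\sum_B\psi_p(r_p)\,u\log\frac{|r_p|}{\lambda}\le\frac{m\lambda^{p-1}\|u\|_\infty}{e\,(p-1)},$$

because $\rho^{p-1}|\log\rho|\le1/(e(p-1))$ for $0<\rho\le1$. Since $|u(x_0)|\ge\|u\|_\infty/\kappa$, it follows that $\|u\|_\infty\le m\kappa^2\lambda/(e(p-1)^2)$. Adding over the summands gives (7). Q.E.D.

The following notes show the limits of the two theorems.

*Note 1.* The range $p\ge2$ in Theorem 1(ii) cannot be extended to any larger interval. Let $B=[0,1]$ with Lebesgue measure, let $V$ consist of the constants, and let $f$ be the square of the Cantor function. Then $f$ is continuous and $0<a_p<1$.

The parameter $a_p$ is constant on no interval. For if $a_p=c$ on an interval, then $\int\psi_p(f-c)$, being analytic in $p$, vanishes for all $p>1$. Taking $p=2$ gives $c=\int f<\frac12$. But then $\max(f-c)>\max(c-f)$, and the integral is positive for large $p$.

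On each subinterval of $(1,2)$, therefore, $a_p$ takes a value which is the square of a dyadic rational. At such a $p$ the set $Z_p$ contains an interval, so $U_p=\{0\}$ and $a_p'=0$. Thus $a_p'$ vanishes on a dense subset of $(1,2)$, but vanishes identically on no subinterval. It is consequently continuous on no subinterval of $(1,2)$.

*Note 2.* The exponents in (6) are best possible whenever they are less than 1, that is, for $\frac32<p<3$, $p\ne2$. Fix $p$ and put $c=2^{p-1}$. On three points take $f=(1,2,0)$ and $\phi_1=(c,-1,1)$. Equation (2) for $a=a_q$ is

$$\Gamma(a,q)=\psi_q(a),\qquad\text{where}\quad\Gamma(a,q)=c\,\psi_q(1-ca)-\psi_q(2+a).$$

The function $\Gamma$ is analytic near $(0,p)$ and vanishes there, and its partial derivatives $\Gamma_a,\Gamma_q$ at that point are negative. Hence $a_p=0$ and, with $t=q-p$,

$$\Gamma_aa_q+\Gamma_qt+O(t^2)=\psi_q(a_q).$$

If $2<p<3$, then $a_p'=-\Gamma_q/\Gamma_a\ne0$, and $|a_q-ta_p'|$ has exact order $|t|^{p-1}$. If $\frac32<p<2$, then $U_p=\{0\}$ and $a_p'=0$. So $|a_q|^{q-1}$ has exact order $|t|$, and $|a_q|$ has exact order $|t|^{p'-1}$. In neither case can $O$ be replaced by $o$ in (6).

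The order $(p-1)^{-2}$ in (7) is also exact as $p\to\infty$, since $f=(1,0)$ and $\phi_1=(1,2)$ give $a_p=1/(1+2^{p'})$.

*Note 3.* For each $p>2$, (8) cannot be improved, and in particular $l_q$ need not be differentiable in $L_p$ when the dimension is infinite. Let $\rho(t)>0$ tend to zero as $t\downarrow0$. Choose $t_k\downarrow0$ with $\rho(t_k)\le4^{-k}$, and put $\tau_k=t_k^{(p-2)/p}$. Let $B$ be a union of disjoint blocks of three points, each point of block $k$ having mass $2^{-k}$. On block $k$ take $f=(1,2,0)$, and let $P$ be the Euclidean projection onto $(c\tau_k,-\tau_k,1)$, with $c$ and $\Gamma$ defined as in Note 2. Then $P$ is bounded on every $L_s$, the problem separates into blocks, and $l_p=0$.

The coefficient $a$ on block $k$ satisfies $\tau_k\Gamma(\tau_ka,q)=\psi_q(a)$. For $q=p+t_k$ and $a=t_k^{2/p}b$, this becomes

$$\frac{\Gamma(t_kb,\,p+t_k)}{t_k}-t_k^{2t_k/p}\,\psi_{p+t_k}(b)=0.$$

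The left side decreases in $b$ and tends pointwise to $\Gamma_ab+\Gamma_q-\psi_p(b)$. This limit is strictly decreasing and has a single zero $b_0\ne0$, so the roots tend to $b_0$. For large $k$, therefore,

$$\|l_{p+t_k}-l_p\|_p\ge\tfrac12|b_0|\,2^{-k/p}\,t_k^{2/p},$$

which is not $O(\rho(t_k)\,t_k^{2/p})$.
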